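\documentclass[10pt,fleqn,leqno]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tq}{\tilde{q}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\title{The infinite bi-Lanczos method beyond the Taylor disk:\\
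left and right eigenvectors and sharp convergence factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinite bi-Lanczos method of Gaaf and Jarlebring rests on an equivalence between a nonlinear
eigenvalue problem and an infinite matrix, proved inside a disk where the Taylor series of the problem converges.
We extend the equivalence to every planar domain of holomorphy and to Jordan chains,
and we give a convergence theory in exact arithmetic.
Suppose the problem continues, as a holomorphic matrix or Fredholm operator function,
to a Riemann surface whose Green function with pole at the shift is $g$.
For generic starting vectors, the $k$ pairs of vectors stored by the method approximate a right and a left
Jordan chain of maximal length at each eigenvalue $\lambda$ on the surface, with error at most $e^{-kg(\lambda)+o(k)}$.
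A modified extraction gives $\lambda$ with error at most $e^{-2kg(\lambda)+o(k)}$, also when $\lambda$ is defective.
Operator examples show that both factors are optimal for extraction from these subspaces.
The standard Ritz values, in contrast, need not converge even inside a disk of holomorphy of radius $\rho$.
We determine their exact worst-case asymptotic error for $|\lambda|\le\rho/6$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $M$ be an $n\times n$ matrix function which is holomorphic near the origin, with $M(0)$ invertible.
We consider the nonlinear eigenvalue problem (NEP) of finding $\lambda$ and nonzero vectors $x,y$ with
\begin{equation}\label{eq:nep}
M(\lambda)x=0,\qquad M(\lambda)^*y=0;
\end{equation}
see \cite{GT} for a survey. The infinite Arnoldi method \cite{JMM} treats \eqref{eq:nep} through the infinite matrix
\begin{equation}\label{eq:A}
\bA=\be_1\otimes\bN+\bS\otimes I,\qquad
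\bN=[N_1\ N_2\ \cdots\,],\qquad N_j=-\tfrac1jM(0)^{-1}M^{(j)}(0),
\end{equation}
where $\bS\be_j=\frac1j\be_{j+1}$. Let $\DD$ be the open unit disk.
Gaaf and Jarlebring \cite[Thms.~2.1 and 2.2]{GJ} showed that if $M$ is holomorphic on $\rho\bar\DD$,
then the solutions of \eqref{eq:nep} with $|\lambda|<\rho$ correspond to right and left eigenvectors of $\bA$,
and they expressed the left ones as power series in $\lambda$.
From this they derived the infinite bi-Lanczos method, a two-sided Lanczos process for $\bA$ in finite arithmetic.
Their theorems are confined to the disk and do not cover Jordan chains.
Nor do they tell whether the computed vectors approach the eigenvectors;
convergence is left open in \cite[Section~5]{GJ}.

Several later works bear on this question.
Mele \cite{Mele} proposed to project a symmetric NEP onto the first blocks of the infinite Lanczos vectors,
and observed that this works better than the standard Ritz extraction.
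Projected NEPs are analyzed in \cite{JZ,JL,Shao}, where the distance from the eigenvectors to the subspace is assumed to be small.
There are convergence results for infinite GMRES, which solves linear systems \cite{JC},
and for eigensolvers that use the resolvent at several points \cite{AMV,KLRSS,SN}.
That the span of Taylor coefficients can be useful beyond the radius of convergence is known
in eigenvector continuation \cite{SL,DEFKL}.
Costin and Dunne \cite{CD} reconstruct a scalar function optimally from its Taylor coefficients
by uniformizing its Riemann surface.
We are not aware of an earlier a priori bound for the eigenvectors or eigenvalues
obtained from the infinite bi-Lanczos method on a general NEP.

Our starting point is the following observation.
The vectors stored by the method span the same space $\cV_k$ as the first $k$ Taylor coefficients of
$F(z)=M(z)^{-1}b$, for a certain vector $b$.
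If $a\perp\cV_k$, then $a^*F$ has a zero of order at least $k$ at the origin.
By the maximum principle it is exponentially small wherever $F$ can be continued,
and so are its Laurent coefficients at an eigenvalue.
These coefficients are the components of a Jordan chain in the direction $a$.
The argument needs no Taylor disk, and it applies equally to the left space $\cW_k$.

Suppose then that $M$ continues to a Riemann surface $X$, and put $\sigma=e^{-g_X(\lambda,0)}$,
where $g_X$ is the Green function of $X$, with $\sigma=0$ if $X$ has none.
For $X=\rho\DD$ we have $\sigma=|\lambda|/\rho$.
For generic starting vectors and each eigenvalue $\lambda\in X$ we prove the following.
\begin{itemize}
\item A right and a left Jordan chain of maximal length lie within $(\sigma+o(1))^k$ of $\cV_k$ and $\cW_k$
(Theorem~\ref{thm:vec}).
\item These chains can be extracted with the same convergence factor, and $\lambda$ with the factor $\sigma^2$,
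whatever the Jordan structure. The extraction produces no spurious limits and uses neither $g_X$
nor further linear solves of size $n$ (Theorem~\ref{thm:extract}).
\item On every $X$ with a Green function there are operator problems for which no extraction from these subspaces
has smaller factors (Theorem~\ref{thm:opt}).
\item For $X=\rho\DD$, and in the absence of breakdown, the standard Ritz values come asymptotically within
$|\lambda|^2/(\rho-|\lambda|)$ of $\lambda$, but need not converge.
For $|\lambda|\le\rho/6$ their worst-case asymptotic error is exactly $|\lambda|^2/\rho^2$
in the pseudo-hyperbolic distance (Theorem~\ref{thm:ritz}).
\end{itemize}
For a fixed finite $n$ the spaces $\cV_k$ and $\cW_k$ eventually stop growing, so that a purely asymptotic
statement about them says little. We therefore prove the first two results as inequalities whose constants
do not involve $n$, and we allow $M$ to take Fredholm operators as values.

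Section~\ref{sec:infdim} extends the equivalence of \cite{GJ} to general planar domains and Jordan chains.
Section~\ref{sec:conv} contains the convergence theory, which is our main contribution.
In Section~\ref{sec:ex} we apply it to the test problems of \cite{GJ}, and we end with a discussion.

As in \cite{GJ}, infinite vectors and matrices are set in bold, and $w_j$ is the $j$th block of $\bw$.
References to numbered items of \cite{GJ} are to its arXiv version of July 2016.
Arithmetic is exact throughout.

\section{Infinite dimensional reformulation on a general domain}\label{sec:infdim}
In this section $M$ is a holomorphic matrix function on a domain $\Omega\subset\CC$ containing $0$.
We begin by choosing spaces on which $\bA$ and $\bA^*$ act.
Let $\cO(\Omega)$ be the Fr\'echet space of holomorphic functions $\Omega\to\CC^{1\times n}$.
The domain of $\bA^*$ consists of all $\bw$ whose generating function
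\[
w(z)=\sum_{j=1}^\infty w_j^*\,\frac{z^{j-1}}{(j-1)!}
\]
converges near $0$ and continues to an element of $\cO(\Omega)$.
Since $(\bA^*\bw)_j=N_j^*w_1+\frac1jw_{j+1}$, the generating function of $\bA^*\bw$ is
\begin{equation}\label{eq:cA}
(\cA w)(z)=\frac{w(z)-w(0)M(0)^{-1}M(z)}{z},
\end{equation}
which is again in $\cO(\Omega)$. The domain of $\bA$ is the dual of $\cO(\Omega)$.
We write $\bw^*\bv$ for the value of the functional $\bv$ at $w$, and define $\bA$ by
$\bw^*(\bA\bv)=(\bA^*\bw)^*\bv$.
A sequence with finitely many nonzero blocks gives the functional $\bw^*\bv=\sum_jw_j^*v_j$,
and on such sequences $\bA$ is the matrix \eqref{eq:A}.
The two domains contain all vectors generated by the method of \cite{GJ}.

For $\lambda\in\Omega$ and $m\ge1$ consider the functions
\[
\psi(z)=\sum_{\ell=0}^{m-1}x^{[\ell]}(z-\lambda)^{\ell-m},\qquad
\phi(z)=\sum_{\ell=0}^{m-1}(y^{[\ell]})^*(z-\lambda)^{\ell-m}.
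\]
Let $\mathcal R_m$ be the space of those $\psi$ for which $M\psi$ is holomorphic at $\lambda$,
and $\mathcal L_m$ the space of those $\phi$ for which $\phi M$ is.
After removal of leading zeros, their coefficients are precisely the right and the left Jordan chains of $M$
at $\lambda$ of length at most $m$.
The next theorem is a concrete version, for the matrix $\bA$, of the type of linearization studied in \cite{GKL,KVL}.

\begin{theorem}[Right and left root vectors of $\bA$]\label{thm:equiv}
Suppose $M$ is holomorphic in $\Omega$ and $M(0)$ is invertible. Let $\lambda\in\Omega\setminus\{0\}$ and $m\ge1$.
\begin{itemize}
\item[(i)] The formula $\bw^*\bv=\res_\lambda(w\psi)$ defines a bijection $\psi\mapsto\bv$
from $\mathcal R_m$ onto $\ker(I-\lambda\bA)^m$.
\item[(ii)] The formula $w=\phi M$ defines a bijection $\phi\mapsto\bw$
from $\mathcal L_m$ onto $\ker(I-\bar\lambda\bA^*)^m$.
\item[(iii)] If $M(\lambda)$ is invertible, then so are $I-\lambda\bA$ and $I-\bar\lambda\bA^*$.
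\end{itemize}
\end{theorem}
\begin{proof}
The map $\bw\mapsto w$ is conjugate linear, so $I-\bar\lambda\bA^*$ corresponds to $I-\lambda\cA$.
We claim that $(I-\lambda\cA)^mw=\tilde w$ holds if and only if
\begin{equation}\label{eq:key}
(z-\lambda)^mw=z^m\tilde w+\pi M
\end{equation}
for some row vector polynomial $\pi$ of degree less than $m$.
By \eqref{eq:cA} we have $(z-\lambda)w=z(I-\lambda\cA)w-\lambda w(0)M(0)^{-1}M$,
and necessity follows by induction on $m$.
For sufficiency it is enough to note that $w$ determines the pair $(\tilde w,\pi)$ in \eqref{eq:key}:
the polynomial $\pi$ must be the Taylor polynomial of degree $m-1$ of $(z-\lambda)^mwM^{-1}$ at $0$.

Taking $\tilde w=0$ and $\phi=\pi/(z-\lambda)^m$ gives (ii).
The map is injective because $M$ is invertible near $0$.

To show (i), note that $\lambda\ne0$, so the first $m$ Taylor coefficients of $z^{-m}\pi$ at $\lambda$ can be prescribed freely.
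Hence, by \eqref{eq:key}, the range of $(I-\lambda\cA)^m$ is
\[
(z-\lambda)^m\cO(\Omega)+\{\pi M:\deg\pi<m\}.
\]
The kernel of $(I-\lambda\bA)^m$ is the annihilator of this range.
The functionals vanishing on the first summand are those of the form $w\mapsto\res_\lambda(w\psi)$, with a unique $\psi$ as above.
Such a functional vanishes on the second summand exactly when $M\psi$ has no principal part at $\lambda$.

If $M(\lambda)$ is invertible, the case $m=1$ shows that $I-\lambda\cA$ is bijective.
Its inverse is continuous by the open mapping theorem, and (iii) follows by transposition.
\end{proof}

For $m=1$ the right eigenvector is the functional $w\mapsto w(\lambda)x$, with blocks $v_j=\frac{\lambda^{j-1}}{(j-1)!}x$.
The left eigenvector is a divided difference,
\begin{equation}\label{eq:divdiff}
w(z)=y^*\,\frac{M(z)-M(\lambda)}{z-\lambda},\qquad\text{and}\qquad \bw^*\bv=y^*M'(\lambda)x .
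\end{equation}
If $\lambda\in\rho\DD\subset\Omega$, we may expand \eqref{eq:divdiff} in powers of $\lambda$, which gives
\[
-\bar\lambda\bw=\sum_{j=1}^\infty(\bS^T\otimes I)^{j-1}\bN^*\bar\lambda^jM(0)^*y .
\]
This is the series of \cite[Thm.~2.2]{GJ}, with the conjugation of $\lambda$ that the adjoint requires.
Outside the Taylor disk the series may diverge, whereas \eqref{eq:divdiff} remains valid.

\section{Convergence theory for the infinite bi-Lanczos method}\label{sec:conv}
We now turn to the approximation of the eigenvectors, for which the domain need not be planar.
The following assumptions hold throughout the section.
\begin{itemize}
\item $X$ is a connected noncompact Riemann surface, which contains a neighborhood of $0$ in the $z$-plane as a coordinate patch.
\item $M$ is a holomorphic function on $X$ whose values are bounded Fredholm operators on a Hilbert space $\cH$,
and $M(0)$ is invertible. For matrices, $\cH=\CC^n$.
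\end{itemize}
By the analytic Fredholm theorem, the set $\Lambda$ of eigenvalues has no accumulation point in $X$, and $M^{-1}$ is meromorphic
with poles exactly in $\Lambda$.
The order $m(\lambda)$ of the pole at $\lambda$ is the maximal length of a Jordan chain \cite{GS}.

\subsection{The stored vectors and the tridiagonal matrix}
The method \cite[Algorithm~2]{GJ} applies the two-sided Lanczos process to $\bA$, starting from
$\bq=\be_1\otimes q$ and $\tilde\bq=\bN^*\tq$ with nonzero $q,\tq\in\cH$. The scaling of $q$ and $\tq$ will play no role.
Put $b=M(0)q$ and define meromorphic functions on $X$, with their expansions at $0$, by
\begin{equation}\label{eq:FGf}
\begin{aligned}
F&=M^{-1}b=\sum_{j\ge0}x_jz^j,\qquad G=\tq^*M^{-1}=\sum_{j\ge0}y_j^*z^j,\\
f&=\tq^*M^{-1}b=\sum_{j\ge0}c_jz^j .
\end{aligned}
\end{equation}
Further, let
\[
\cV_k=\operatorname{span}\{x_0,\dots,x_{k-1}\},\quad
\cW_k=\operatorname{span}\{y_0,\dots,y_{k-1}\},\quad
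H_k=\det[c_{i+j+1}]_{i,j=0}^{k-1}.
\]
In the implementation of \cite[Section~3.5]{GJ}, the arrays $[a_1,\dots,a_k]$ and $[\tilde a_1,\dots,\tilde a_k]$ represent the infinite vectors
\[
\sum_{j=1}^k\be_j\otimes\frac{a_j}{(j-1)!}\qquad\text{and}\qquad
\sum_{j=1}^k(\bS^T\otimes I)^{j-1}\bN^*M(0)^*\tilde a_j .
\]
By the stored vectors we mean the first columns of the arrays representing the Lanczos vectors.

\begin{proposition}\label{prop:stored}
The method reaches the $k\times k$ tridiagonal matrix $T_k$ without breakdown if and only if $H_1,\dots,H_k\ne0$. In that case:
\begin{itemize}
\item[(a)] The first $k$ stored right vectors span $\cV_k$, and the first $k$ stored left vectors span $\cW_k$.
\item[(b)] $Q_k(z)=\det(I-zT_k)$ is the only polynomial of degree at most $k$ with $Q_k(0)=1$ for which the
coefficients of $z^{k+1},\dots,z^{2k}$ in $Q_kf$ vanish.
\end{itemize}
\end{proposition}
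\begin{proof}
By \cite[Section~3.5]{GJ}, multiplication by $\bA$ or $\bA^*$ shifts the columns of an array to the right
and inserts, respectively, the new first column
\[
-M(0)^{-1}\sum_j\tfrac1{j!}M^{(j)}(0)a_j\qquad\text{or}\qquad
-M(0)^{-*}\sum_j\tfrac1{j!}M^{(j)}(0)^*\tilde a_j .
\]
Comparing coefficients in $MF=b$ and $GM=\tq^*$ gives the same recurrences, with $x_0=q$ and $y_0=M(0)^{-*}\tq$.
Thus $\bA^j\bq$ and $(\bA^*)^j\tilde\bq$ are represented by $[x_j,\dots,x_0]$ and $[y_j,\dots,y_0]$.
The $j$th Lanczos vectors arise from $\bq$ and $\tilde\bq$ through polynomials of exact degree $j-1$, which proves (a).

Since $\bN$ is the first block row of $\bA$, the moments of the process are
$\tilde\bq^*\bA^j\bq=\tq^*x_{j+1}=c_{j+1}$.
It is classical \cite{Gragg,Gut} that the process reaches $T_k$ exactly when the first $k$ Hankel determinants of the moments are nonzero,
and that $\det(\theta I-T_k)$ is then the unique monic polynomial of degree $k$ orthogonal to $1,\theta,\dots,\theta^{k-1}$
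for the functional $\theta^j\mapsto c_{j+1}$. Reversing its coefficients gives (b).
\end{proof}

The spaces $\cV_k$ and $\cW_k$ exist whether or not the process breaks down, and the two recurrences in the proof
generate them in either case. We therefore need no assumption on breakdown until Section~\ref{sec:ritz}.

\subsection{Approximation of right and left eigenvectors}\label{sec:vec}
Fix $\lambda\in\Lambda$ and put $m=m(\lambda)$.
Choose a local coordinate $t$ near $\lambda$, and identify nearby points with their coordinates.
For planar $X$ one can take $t=z$. Let $R=\lim_{t\to\lambda}(t-\lambda)^mM(t)^{-1}\neq0$.
We call $\lambda$ \emph{visible} if
\[
\tq^*Rb\ne0 .
\]
This is the genericity assumption of the introduction.
As $\Lambda$ is countable, all eigenvalues are visible for a dense $G_\delta$ set of pairs $(q,\tq)$,
and for almost every pair if $\cH=\CC^n$.
For a visible $\lambda$ write
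\begin{equation}\label{eq:chains}
(t-\lambda)^mF(t)=\sum_{\ell\ge0}x^{[\ell]}(t-\lambda)^\ell,\qquad
(t-\lambda)^mG(t)=\sum_{\ell\ge0}(y^{[\ell]})^*(t-\lambda)^\ell .
\end{equation}
Here $x^{[0]}=Rb$ and $y^{[0]}=R^*\tq$ are nonzero. Since $MF$ and $GM$ are constant,
$x^{[0]},\dots,x^{[m-1]}$ is a right and $y^{[0]},\dots,y^{[m-1]}$ a left Jordan chain of maximal length.
In particular $(\lambda,x^{[0]},y^{[0]})$ solves \eqref{eq:nep}.

A domain $D\subset X$ is \emph{admissible} if it is relatively compact, contains $0$ and $\lambda$,
and has a smooth boundary free of eigenvalues.
Let $g_D(\cdot,\mu)>0$ be its Green function with pole at $\mu$, and put
\[
\sigma_D=e^{-g_D(\lambda,0)}\in(0,1),\qquad \sigma=\inf_D\sigma_D .
\]
The admissible domains exhaust $X$. Hence $\sigma=e^{-g_X(\lambda,0)}$ if $X$ has a Green function, and $\sigma=0$ otherwise.

Given $D$, fix a closed coordinate disk $\Delta=\{|t-\lambda|\le\delta\}\subset D\setminus\{0\}$ containing no other eigenvalue.
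Let $B\ge1$ be an upper bound for
\[
\|b\|,\quad\|\tq\|,\quad|\tq^*Rb|^{-1},\quad\max_{\partial D}\|M^{-1}\|,\quad
\max_\Delta\|M\|,\quad\sup_{\Delta\setminus\{\lambda\}}|t-\lambda|^m\|M(t)^{-1}\| .
\]
In this and the next subsection, $C$ and $k_0$ denote constants that depend only on $B$, on $D$, on $\Delta$ with its coordinate,
and on the points of $\Lambda\cap D$ with their pole orders.
The dimension of $\cH$ does not enter. We write $\|F\|_{\partial D}=\max_{\partial D}\|F\|$.

The following lemma is Lindel\"of's form of the Schwarz lemma, applied to the components of $F$ and $G$.

\begin{lemma}\label{lem:schwarz}
Let $D$ be admissible and put $\omega(p)=\exp\sum_{\mu\in\Lambda\cap D}m(\mu)g_D(p,\mu)$.
For $k\ge1$ and $p\in D\setminus\Lambda$,
\begin{align*}
\dist(F(p),\cV_k)&\le\|F\|_{\partial D}\,\omega(p)\,e^{-kg_D(p,0)},\\
\dist(G(p)^*,\cW_k)&\le\|G\|_{\partial D}\,\omega(p)\,e^{-kg_D(p,0)} .
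\end{align*}
\end{lemma}
\begin{proof}
Let $a\perp\cV_k$ be a unit vector with $a^*F\not\equiv0$.
The function $a^*F$ has a zero of order at least $k$ at $0$, and a pole of order at most $m(\mu)$ at each $\mu\in\Lambda$.
Therefore
\[
\log|a^*F|+kg_D(\cdot,0)-\log\omega
\]
is bounded above near $0$ and near $\Lambda\cap D$, and extends to a subharmonic function in $D$.
Its boundary values are at most $\log\|F\|_{\partial D}$.
Apply the maximum principle and take the supremum over $a$.
For the second inequality use $Ga$ with $a\perp\cW_k$.
\end{proof}

\begin{theorem}[Right and left eigenvectors from the stored vectors]\label{thm:vec}
Suppose $\lambda\in X$ is a visible eigenvalue and $D$ is admissible.
Let $\kappa=\lim_{t\to\lambda}|t-\lambda|^m\omega(t)\in(0,\infty)$. For every $k\ge1$ the following hold.
\begin{itemize}
\item[(i)] The eigenvectors satisfy
\[
\dist(x^{[0]},\cV_k)\le\kappa\|F\|_{\partial D}\,\sigma_D^k,\qquad
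\dist(y^{[0]},\cW_k)\le\kappa\|G\|_{\partial D}\,\sigma_D^k .
\]
\item[(ii)] For $0\le\ell<m$ we have $\dist(x^{[\ell]},\cV_k)+\dist(y^{[\ell]},\cW_k)\le Ck^\ell\sigma_D^k$.
\end{itemize}
In particular, the $k$th roots of all these distances have upper limit at most $\sigma$.
\end{theorem}
\begin{proof}
The function $|t-\lambda|^m\omega(t)$ extends continuously and positively to $\Delta$.
To obtain (i), multiply the bounds of Lemma~\ref{lem:schwarz} by $|t-\lambda|^m$ and let $t\to\lambda$.
Moreover, if $L$ is a Lipschitz constant of $g_D(\cdot,0)$ on $\Delta$, then for $t\in\Delta\setminus\{\lambda\}$
\begin{equation}\label{eq:local}
|t-\lambda|^m\big(\dist(F(t),\cV_k)+\dist(G(t)^*,\cW_k)\big)\le Ce^{Lk|t-\lambda|}\sigma_D^k .
\end{equation}
Project the expansions \eqref{eq:chains} onto $\cV_k^\perp$ and $\cW_k^\perp$.
Cauchy's estimate on the circle $|t-\lambda|=\delta/k$ then gives (ii).
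The last assertion follows because $\cV_k$ and $\cW_k$ do not depend on $D$.
\end{proof}

Under the hypothesis of \cite{GJ} we can take for $D$ a disk slightly larger than $\rho\DD$, so that $\sigma_D\le|\lambda|/\rho$.
Every continuation of $M$ to a larger domain gives a further bound for the same computed vectors.
For linear problems, Green function rates are classical \cite{DTT}.
The space $\cV_k$ is also spanned by the first blocks in the Taylor version of infinite Arnoldi \cite{JMM} and in the method of \cite{Mele},
so the statements on right vectors apply to these methods as well.

\subsection{Extraction of eigentriplets}
A good subspace does not by itself guarantee good Ritz vectors \cite{JZ}, and at a defective eigenvalue
one expects to lose an $m$th root in accuracy; compare \cite[Thm.~3.2]{SN}.
Algorithm~1 avoids both difficulties. It combines known devices:
the smallest singular value used in refined extraction \cite{JZ}, the adjoint correction of a linear functional \cite{PG},
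and contour integrals for zeros \cite{DL} and eigenvectors \cite{Beyn}.
The contour shrinks slowly enough to enclose the eigenvalue, and fast enough for $kg_D(\cdot,0)$ to have bounded oscillation on it.
Define
\[
s_k(p)=\min\{\|M(p)x\|:x\in\cV_k,\ \|x\|=1\}.
\]

\begin{center}
\begin{minipage}{\textwidth}\small
\hrule\smallskip
\textbf{Algorithm 1:} Two-sided extraction
\smallskip\hrule\smallskip
\textbf{Input:} Bases of $\cV_k$ and $\cW_k$, the vectors $b$ and $\tq$, and a patch of $X$ with coordinate $t$.\\
\textbf{Output:} An approximate eigenvalue $\hat\lambda$ with right and left chains $\hat x^{[\ell]}$, $\hat y^{[\ell]}$.
\smallskip\hrule
\begin{itemize}
\item[(1)] Choose any point $\zeta$ of the patch with $s_k(\zeta)\le e^{-\sqrt k}$. Let $\Gamma$ be the circle $|t-\zeta|=1/k$.
\item[(2)] For $t\in\Gamma$, let $F_k(t)$ be the minimizer of $\|b-M(t)x\|$ over $x\in\cV_k$,
and let $G_k(t)^*$ be the minimizer of $\|\tq-M(t)^*y\|$ over $y\in\cW_k$.
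\item[(3)] Put $f_k=\tq^*F_k+G_k(b-MF_k)$, and let $-\hat m$ be the winding number of $f_k$ about $0$ along $\Gamma$.
\item[(4)] With any continuous branch of the logarithm, put
\[
\hat\lambda=\zeta+\frac1{2\pi\ii\,\hat m}\oint_\Gamma\log\big((t-\zeta)^{\hat m}f_k(t)\big)\,dt .
\]
\item[(5)] For $0\le\ell<\hat m$, put
\[
\hat x^{[\ell]}=\frac1{2\pi\ii}\oint_\Gamma(t-\hat\lambda)^{\hat m-1-\ell}F_k(t)\,dt,\qquad
(\hat y^{[\ell]})^*=\frac1{2\pi\ii}\oint_\Gamma(t-\hat\lambda)^{\hat m-1-\ell}G_k(t)\,dt .
\]
\end{itemize}
\hrule
\end{minipage}
\end{center}

\begin{theorem}[Convergence of the extracted eigentriplets]\label{thm:extract}\leavevmode
\begin{itemize}
\item[(i)] If $K\subset X\setminus\Lambda$ is compact and $e^{\sqrt k}>\max_K\|M^{-1}\|$, then no point of $K$ passes the test in step (1).
\item[(ii)] Suppose $\lambda$ is a visible eigenvalue, $D$ is admissible, and $\Delta$ is as in Section~\ref{sec:vec}.
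For every $k\ge k_0$ some $\zeta\in\Delta$ passes the test. For every such $\zeta$ the remaining steps are well defined, $\hat m=m$, and
\begin{align}
|\hat\lambda-\lambda|&\le Ck^{2m-1}\sigma_D^{2k},\label{eq:valerr}\\
\|\hat x^{[\ell]}-x^{[\ell]}\|+\|\hat y^{[\ell]}-y^{[\ell]}\|&\le Ck^{2m-1}\sigma_D^{k},\qquad 0\le\ell<m.\label{eq:vecerr}
\end{align}
\end{itemize}
In particular, the $k$th roots of these errors have upper limits at most $\sigma^2$ and $\sigma$, respectively.
\end{theorem}
\begin{proof}
For $p\notin\Lambda$ we have $s_k(p)\ge\|M(p)^{-1}\|^{-1}$, which proves (i).

To show (ii), we enlarge $k_0$ finitely many times.
We have $\|x^{[0]}\|\ge|\tq^*Rb|/\|\tq\|\ge B^{-2}$ and $M(\lambda)x^{[0]}=0$.
Testing with the orthogonal projection of $x^{[0]}$ onto $\cV_k$ and using Theorem~\ref{thm:vec}, we get
$s_k(\lambda)\le C\sigma_D^k\le e^{-\sqrt k}$. Thus $\zeta=\lambda$ passes the test.
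If $\zeta\in\Delta$ is any point that passes, then $|\zeta-\lambda|^m\le Bs_k(\zeta)\le Be^{-\sqrt k}$, so $|\zeta-\lambda|\le1/(2k)$.
Hence $\Gamma$ lies in $\Delta$, encloses $\lambda$, and
\begin{equation}\label{eq:annulus}
\tfrac1{2k}\le|t-\lambda|\le\tfrac3{2k}\qquad\text{for }t\in\Gamma .
\end{equation}

On $\Gamma$ the operator $M$ is invertible, with $\|M^{-1}\|\le Ck^m$.
The minimizers in step (2) are therefore unique and continuous in $t$.
By \eqref{eq:local} and \eqref{eq:annulus}, the residuals $r=b-MF_k$ and $\tilde r=\tq-M^*G_k^*$ satisfy
\[
\|r\|+\|\tilde r\|\le B\big(\dist(F,\cV_k)+\dist(G^*,\cW_k)\big)\le Ck^m\sigma_D^k .
\]
Now $F-F_k=M^{-1}r$, $G-G_k=\tilde r^*M^{-1}$, and
\[
f-f_k=\tq^*M^{-1}r-G_kr=\tilde r^*M^{-1}r .
\]
Consequently, on $\Gamma$,
\begin{equation}\label{eq:onGamma}
\|F-F_k\|+\|G-G_k\|\le Ck^{2m}\sigma_D^k,\qquad|f-f_k|\le Ck^{3m}\sigma_D^{2k}.
\end{equation}

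The function $h(t)=(t-\lambda)^mf(t)$ is holomorphic on $\Delta$, with $|h|\le B^3$ and $|h(\lambda)|\ge1/B$.
By the Schwarz lemma, $|h|\ge1/(2B)$ on and inside $\Gamma$. Thus $|f|\ge k^m/C$ on $\Gamma$, and
\begin{equation}\label{eq:ratio}
|f_k/f-1|\le Ck^{2m}\sigma_D^{2k}\le\tfrac12 .
\end{equation}
It follows that $f_k$ has the same winding number as $f$, so $\hat m=m$ and the logarithm in step (4) exists.
On $\Gamma$ we have
\[
(t-\zeta)^mf(t)=h(t)\Big(1-\frac{\lambda-\zeta}{t-\zeta}\Big)^{-m},
\]
and $\log h$ is holomorphic inside $\Gamma$. Expanding the logarithm of the second factor gives
\[
\frac1{2\pi\ii\,m}\oint_\Gamma\log\big((t-\zeta)^mf(t)\big)\,dt=\lambda-\zeta .
\]
Constants integrate to zero, so $\hat\lambda-\lambda=\frac1{2\pi\ii m}\oint_\Gamma\log(f_k/f)\,dt$ with the principal branch.
Since $\Gamma$ has length $2\pi/k$, \eqref{eq:ratio} yields \eqref{eq:valerr}.

Finally, $x^{[\ell]}=\frac1{2\pi\ii}\oint_\Gamma(t-\lambda)^{m-1-\ell}F(t)\,dt$ by \eqref{eq:chains}.
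Replacing $\lambda$ by $\hat\lambda$ changes this integral by at most $Ck^{m-1}|\hat\lambda-\lambda|\le C\sigma_D^k$.
Replacing then $F$ by $F_k$ changes it by at most $Ck^{2m-1}\sigma_D^k$, by \eqref{eq:onGamma}.
The same argument applies to $G$, and \eqref{eq:vecerr} follows.
\end{proof}

\begin{remark}[Size of the projected problems]
Let $\cH=\CC^n$, and suppose $M$ is a combination of $d$ fixed matrices $A_1,\dots,A_d$ with scalar functions as coefficients.
Let $V$ and $W$ be orthonormal bases of $\cV_k$ and $\cW_k$.
Given the products $A_jV$ and $A_j^*W$, it takes $O(nd^2k^2)$ operations to form $\tq^*V$, $W^*b$, all $W^*A_jV$, and QR factorizations of
$[b,A_1V,\dots,A_dV]$ and $[\tq,A_1^*W,\dots,A_d^*W]$.
After that, $s_k$, $f_k$ and the coordinates of $F_k$ and $G_k$ can be evaluated at a cost independent of $n$.
\end{remark}

\subsection{Optimality of the convergence factors}
We next show that $\sigma$ and $\sigma^2$ cannot be lowered on any surface.
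We need holomorphic functions whose modulus is nearly $e^{-jg_X}$.
If $X$ is not simply connected, the periods of the conjugate of $jg_X$ have to be compensated uniformly in $j$,
as in Widom's work on extremal polynomials \cite{Widom}.

\begin{lemma}\label{lem:phi}
Suppose $X$ has a Green function. There are holomorphic functions $\phi_j$ and harmonic functions $U_j$ on $X$, $j\ge1$,
such that the family $\{U_j\}$ is bounded on each compact set and
\[
|\phi_j|=j^{-1}e^{-jg_X(\cdot,0)-U_j}.
\]
In particular $\phi_j$ has a zero of order $j$ at $0$.
\end{lemma}
\begin{proof}
We use two theorems on noncompact Riemann surfaces \cite[\S\S26, 28]{Forster}:
every divisor belongs to a meromorphic function (Weierstrass), and every homomorphism $\pi_1(X)\to\CC$
is the period map of a holomorphic $1$-form (Behnke--Stein).
Choose a holomorphic $h$ whose only zero is a simple one at $0$. Then $U=-g_X(\cdot,0)-\log|h|$ is harmonic on $X$.

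The group $H_1(X,\mathbb Z)$ is free, with an at most countable basis $(\gamma_\nu)_{\nu\in J}$.
For a real harmonic function $u$ put $Pu=(\int_{\gamma_\nu}*du)_{\nu\in J}$.
This is a continuous linear map from the Fr\'echet space of harmonic functions to $\mathbb R^J$.
It is onto: if the holomorphic form $\alpha$ has periods $\ii a_\nu$ with $a_\nu$ real, then $u=\operatorname{Re}\int\alpha$ is single-valued and $Pu=(a_\nu)$.
Under a continuous linear surjection of Fr\'echet spaces, every compact set is the image of a compact set \cite[Ch.~45]{Treves}.
So $[0,2\pi]^J=P(\mathcal K)$ for a compact family $\mathcal K$ of harmonic functions.

Choose $U_j\in\mathcal K$ with $P(jU-U_j)\in(2\pi\mathbb Z)^J$.
Then $jU-U_j=\log|\psi_j|$ for a holomorphic function $\psi_j$, and we take $\phi_j=h^j\psi_j/j$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:opt}
Suppose $X$ has a Green function. Let $\lambda\in X\setminus\{0\}$ and $\sigma=e^{-g_X(\lambda,0)}$,
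and let $\cH=\ell^2$ with standard basis $e_0,e_1,\dots$.
There are a holomorphic Fredholm function $M$ on $X$ and starting vectors such that $\lambda$ is the only eigenvalue,
$\lambda$ is simple and visible, no breakdown occurs, and the following hold.
\begin{itemize}
\item[(i)] The right and left eigenvectors satisfy
$\lim_k\dist(x,\cV_k)^{1/k}=\lim_k\dist(y,\cW_k)^{1/k}=\sigma$.
\item[(ii)] The problem $M_k=M+k^{-1}e_ke_k^T$ generates the same spaces $\cV_k$ and $\cW_k$.
At every point of $X$ we have $M_k=M$ on $\cV_k$ and $M_k^*=M^*$ on $\cW_k$.
For large $k$ it has exactly one eigenvalue $\lambda_k$ in a fixed small coordinate disk about $\lambda$, and
$\lim_k|\lambda_k-\lambda|^{1/k}=\sigma^2$.
\end{itemize}
\end{theorem}
\begin{proof}
With $\phi_j$ from Lemma~\ref{lem:phi}, the series $\Phi=\sum_{j\ge1}\phi_je_j$ converges locally uniformly in $\ell^2$.
Put $\Psi=e_0+\Phi$. Let $\chi$ be holomorphic on $X$, with a simple zero at $\lambda$ and no other zero, and define
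\[
M=(I-e_0\Phi^T)\big(I+(\chi-1)e_0e_0^T\big)(I-\Phi e_0^T).
\]
Then $M-I$ has finite rank. Since $e_0^T\Phi=0$, we have $\det M=\chi$ and
\[
M^{-1}=\chi^{-1}\Psi\Psi^T+I-e_0e_0^T .
\]
Take $b=\tq=e_0$. Then $F=\Psi/\chi$, $G=\Psi^T/\chi$ and $f=1/\chi$.
So $\lambda$ is simple and visible, with eigenvectors $x=\Psi(\lambda)$ and $y=\overline{\Psi(\lambda)}$.

To exclude breakdown, replace $\chi$ by $\chi e^{\eta}$ with $\eta$ holomorphic on $X$.
Each $H_k$ depends holomorphically on $\eta$. It does not vanish identically,
because polynomials in a function with a simple zero at $0$ realize any finite list of Taylor coefficients.
By Baire's theorem there is an $\eta$ with $H_k\neq0$ for all $k$.

To show (i), note that $e_k^TF=Ge_k=\phi_k/\chi$ vanishes to order $k$ at $0$, so $e_k$ is orthogonal to $\cV_k$ and $\cW_k$.
Both distances are therefore at least $|\phi_k(\lambda)|$, whose $k$th root tends to $\sigma$.
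Theorem~\ref{thm:vec} gives the opposite inequality.

The same orthogonality shows that $M_k$ agrees with $M$ on $\cV_k$, and $M_k^*$ with $M^*$ on $\cW_k$.
As $\Phi(0)=0$, the operator $M_k(0)$ is diagonal and invertible.
Hence the recurrences for $x_j$ and $y_j$, $j<k$, have the same solutions for both problems. Finally,
\[
\det M_k=\chi\,\big(1+k^{-1}e_k^TM^{-1}e_k\big)=k^{-1}\big((k+1)\chi+\phi_k^2\big).
\]
On a small closed disk about $\lambda$, $\phi_k$ tends to zero uniformly.
By Rouch\'e's theorem $\det M_k$ has exactly one zero $\lambda_k$ there for large $k$, and $\lambda_k\to\lambda$.
The distance $|\lambda_k-\lambda|$ is comparable to $|\chi(\lambda_k)|=|\phi_k(\lambda_k)|^2/(k+1)$,
whose $k$th root tends to $\sigma^2$ by Lemma~\ref{lem:phi}.
\end{proof}

Consider any procedure that sees only the action of $M(\cdot)$ on $\cV_k$ and of $M(\cdot)^*$ on $\cW_k$.
Algorithm~1 and the usual one-sided, two-sided and refined projections are of this kind.
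The procedure returns the same value for $M$ and $M_k$, so for one of them its error is at least $\frac12|\lambda_k-\lambda|$.
This is the sense in which $\sigma^2$ is optimal.

\subsection{The Ritz values of the tridiagonal matrix}\label{sec:ritz}
It remains to study the eigenvalue approximations used in \cite{GJ}, the reciprocals
$\xi_1^{(k)},\dots,\xi_k^{(k)}\in\CC\cup\{\infty\}$ of the eigenvalues of $T_k$. We call them Ritz values.
Thus $Q_k(z)=\prod_j(1-z/\xi_j^{(k)})$, and by Proposition~\ref{prop:stored} this is the denominator of the $[k/k]$ Pad\'e approximant of $f$.
If $M$ is entire, the theorems of Nuttall--Pommerenke \cite{Pom} and Gonchar \cite{Gonchar} show that each pole of $f$ attracts Ritz values.
In a disk, diagonal Pad\'e approximants can diverge \cite{Rakh,Lub}, and our example follows the approach of these papers and of \cite{Wallin},
which is to prescribe the poles at a sparse set of indices.
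The point of the next theorem is to determine how far the Ritz values can stay from an eigenvalue.
We use the pseudo-hyperbolic distance
\[
d_\rho(\lambda,\xi)=\frac{\rho|\lambda-\xi|}{|\rho^2-\bar\xi\lambda|}\quad\text{for }|\xi|<\rho,\qquad
d_\rho(\lambda,\xi)=1\quad\text{otherwise}.
\]

\begin{theorem}[Worst-case accuracy of the Ritz values]\label{thm:ritz}
Let $X=\rho\DD$ and $0<|\lambda|<\rho$.
In (i) and (ii), suppose that $\lambda$ is a visible eigenvalue of $M$ and that no breakdown occurs.
\begin{itemize}
\item[(i)] We have $\limsup_k\min_j|\lambda-\xi_j^{(k)}|\le|\lambda|^2/(\rho-|\lambda|)$.
\item[(ii)] If $|\lambda|\le\rho/6$, then $\limsup_k\min_jd_\rho(\lambda,\xi_j^{(k)})\le|\lambda|^2/\rho^2$.
\item[(iii)] There is a scalar function $M$, holomorphic in $\rho\DD$, whose only zero is a simple one at $\lambda$,
such that no breakdown occurs and $\limsup_k\min_jd_\rho(\lambda,\xi_j^{(k)})\ge|\lambda|^2/\rho^2$.
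\end{itemize}
\end{theorem}
\begin{proof}
We omit the superscript $(k)$, and $C$ now denotes constants independent of $k$.
Choose $r\in(|\lambda|,\rho)$ such that $f$ has no pole on $|z|=r$.
Rescale $z$ so that $r=1$, and let $a<1$ be the modulus of $\lambda$ in the new variable.
Choose a polynomial $E$, of degree $\nu$, such that the only pole of $Ef$ in $\bar\DD$ is a simple one at $\lambda$.
If $S$ is a polynomial of degree less than $k-\nu$, then $Q_kSEf\,z^{-2k-1}$ has residue zero at $0$, by Proposition~\ref{prop:stored}(b).
Its residue at $\lambda$ is therefore given by its integral over the unit circle, and so
\begin{equation}\label{eq:QS}
|Q_k(\lambda)S(\lambda)|\le Ca^{2k}\max_{|z|=1}|Q_kS|,
\end{equation}
with $C$ independent of $S$.

To show (i), take $S=1$. Then
\[
\prod_{j=1}^k\frac{|\lambda-\xi_j|}{1+|\xi_j|}\le Ca^{2k},
\]
where a factor with $\xi_j=\infty$ equals $1$. The smallest factor is at most $a^2+o(1)$.
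Using $|\xi_j|\le a+|\lambda-\xi_j|$, we obtain $|\lambda-\xi_j|\le a^2/(1-a)+o(1)$ for this $j$.
Undo the scaling and let $r\to\rho$.

To show (ii), put $r_0=0.205$, so that $r_0>1/5$ and $4r_0(1+r_0)<1$.
If $r$ is close enough to $\rho$, then $a/(1-a)<r_0$.
Let $J=\{j:|\xi_j|\le r_0\}$ and $Q^\#(z)=\prod_{j\in J}(1-\bar\xi_jz)$,
and let $S$ be the Taylor polynomial of $1/Q^\#$ of degree $k-\nu-1$.
The coefficients of $1/Q^\#$ are majorized by those of $(1-r_0z)^{-k}$. For $|z|\le1$ this gives
\[
|1-SQ^\#|\le(1+r_0)^k\sum_{i\ge k-\nu}\binom{k+i-1}{i}r_0^i\le(1+r_0)^k(2r_0)^{k-\nu}\,2^k\longrightarrow0,
\]
where we used $\sum_{i\ge0}\binom{k+i-1}{i}2^{-i}=2^k$. Hence $S=(1+o(1))/Q^\#$ uniformly on $\bar\DD$.
The factors $(z-\xi_j)/(1-\bar\xi_jz)$ have modulus one on the unit circle, so \eqref{eq:QS} yields, for large $k$,
\[
\prod_{j\in J}d_1(\lambda,\xi_j)\ \prod_{j\notin J}\frac{|\lambda-\xi_j|}{1+|\xi_j|}\le Ca^{2k}.
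\]
Each factor of the second product is at least $(r_0-a)/(1+r_0)$, and this exceeds $a^2$ because $a/(1-a)<r_0$.
Thus $d_1(\lambda,\xi_j)\le a^2+o(1)$ for some $j\in J$.
In the original variable, $d_r(\lambda,\xi_j)\le|\lambda|^2/r^2+o(1)$.
Since $d_\rho\le d_r$ by the Schwarz--Pick lemma, (ii) follows on letting $r\to\rho$.

To show (iii), scale so that $\rho=1$ and put $a=|\lambda|$.
Let $\mathcal B$ be the open ball of radius $1/2$ in the disk algebra, with the supremum norm. For $h\in\mathcal B$ put
\[
M(z)=\frac{z-\lambda}{1+(z-\lambda)h(z)},\qquad\text{so that}\qquad f(z)=\frac1{z-\lambda}+h(z)
\]
for $b=\tq=1$. This $M$ is holomorphic in $\DD$, and its only zero is a simple one at $\lambda$.
For $N\ge1$, let $\mathcal U_N$ be the set of $h\in\mathcal B$ for which there is a $k\ge N$ with
\[
H_k\ne0\qquad\text{and}\qquad\min_jd_1(\lambda,\xi_j)>a^2-1/N .
\]
Here $Q_k$, and hence the $\xi_j$, are defined by the linear conditions in Proposition~\ref{prop:stored}(b),
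which have a unique solution whenever $H_k\neq0$. By continuity $\mathcal U_N$ is open. We prove that it is dense.

Polynomials are dense in the disk algebra, so let $h_0\in\mathcal B$ be a polynomial of exact degree $K\ge1$.
Choose $\xi\in\DD\setminus\{0,\lambda\}$ with $a^2-1/N<d_1(\lambda,\xi)<a^2$, and put $\beta(z)=(z-\xi)/(1-\bar\xi z)$.
For $k>K$ consider the partial fraction decomposition
\[
E_k(z):=\frac{(z/\lambda)^{2k+1}}{z-\lambda}\Big(\frac{\beta(\lambda)}{\beta(z)}\Big)^{k-K}
=\frac1{z-\lambda}-\Pi_k(z)+h_k(z).
\]
Here $h_k$ is a polynomial of degree at most $2k$. The function $\Pi_k$ vanishes at infinity,
and its only pole is at $\xi$ and has exact order $k-K$.
On the unit circle $|E_k|\le C(d_1(\lambda,\xi)/a^2)^k$, which tends to zero geometrically.
The coefficients of $h_k$ are the Fourier coefficients of $E_k$ with nonnegative index, so $\|h_k\|_\infty\to0$.
For $h=h_0+h_k$ we have
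\[
f=h_0+\Pi_k+E_k=h_0+\Pi_k+O(z^{2k+1}).
\]
The rational function $h_0+\Pi_k$ has degree exactly $k$.
By Kronecker's theorem \cite[Ch.~XV]{Gant}, its Hankel matrix has rank $k$ and a nonzero leading minor of order $k$. Thus $H_k\ne0$.
Since $(1-z/\xi)^{k-K}(h_0+\Pi_k)$ is a polynomial of degree at most $k$, uniqueness gives $Q_k=(1-z/\xi)^{k-K}$.
Every $\xi_j$ is therefore equal to $\xi$ or $\infty$, and $h_0+h_k\in\mathcal U_N$ for large $k$. This proves density.

Each set $\{h\in\mathcal B:H_k\neq0\}$ is also open and dense, because $H_k$ is a nonzero polynomial in the Taylor coefficients of $h$.
By Baire's theorem some $h$ lies in all these sets and in all $\mathcal U_N$. The corresponding $M$ satisfies (iii).
\end{proof}

The function in (iii) is holomorphic on $\rho'\bar\DD$ for every $\rho'\in(|\lambda|,\rho)$.
The hypothesis of \cite{GJ} and the absence of breakdown therefore do not imply that the Ritz values converge.
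Under that hypothesis Algorithm~1 does converge at every visible eigenvalue in the disk.

\section{Examples}\label{sec:ex}
We evaluate the factor $\sigma$ for the two types of problem considered in \cite[Section~4]{GJ}.
The shift is assumed not to be an eigenvalue, and $\lambda$ is assumed to be visible.

\subsection{A delay eigenvalue problem}
For $M(z)=-z^2I+A_0+e^{-z}A_1$ we can take $X=\CC$.
Every disk $r\DD$ containing $\lambda$ and without eigenvalues on its boundary is admissible, with $\sigma_D=|\lambda|/r$. Thus $\sigma=0$.
The bounds of Theorems~\ref{thm:vec} and \ref{thm:extract} hold for all these $r$ at once.
A larger $r$ gives a smaller factor, while each additional eigenvalue in the disk contributes a factor to the constant $\kappa$.

\subsection{A cavity problem with square roots}
Suppose first that $M$ is only known to be holomorphic in the slit plane $X=\CC\setminus[\rho,\infty)$. Then
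\[
\sigma=\left|\frac{1-\sqrt{1-\lambda/\rho}}{1+\sqrt{1-\lambda/\rho}}\right| .
\]
At $\lambda=-3\rho$, far outside the Taylor disk, the factors are $1/3$ for the eigenvectors and $1/9$ for the eigenvalue.
The cavity problem has more structure. Before shifting it reads
\[
M(z)=A_0-zA_1+\ii\sqrt z\,A_2+\ii\sqrt{z-\tau^2}\,A_3,\qquad\tau>0 .
\]
With a shift $z_0>\tau^2$, the theorems of \cite{GJ} cover $|\lambda-z_0|<z_0-\tau^2$ on one sheet.
The substitution $\sqrt z=\frac12(t+\tau^2/t)$, $\sqrt{z-\tau^2}=\frac12(t-\tau^2/t)$ makes $M$ holomorphic on
$X=\{t\in\CC:t\neq0\}$, and $z-z_0$ is a local coordinate at the shift.
This surface has no Green function. Theorems~\ref{thm:vec} and \ref{thm:extract} therefore apply with $\sigma=0$ to the visible eigenvalues
on all four sheets, including any that lie at a branch point.

\section{Discussion, conclusions and outlook}
The vectors stored by the infinite bi-Lanczos method approximate right and left eigenvectors at all visible eigenvalues,
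on any Riemann surface to which the problem continues as a Fredholm function.
The Green function of the surface gives the worst-case convergence factor, and a two-sided extraction squares this factor for the eigenvalue,
also in the defective case. The Ritz values of the tridiagonal matrix carry no such guarantee.

The analysis has some limits. It assumes exact arithmetic and exact contour integrals.
We have not studied the cost of the search in step (1) of Algorithm~1, and we report no numerical experiments.
One pair of starting vectors is only shown to give one pair of chains for each eigenvalue.
Theorem~\ref{thm:opt} concerns the class of all Fredholm functions and extraction from $\cV_k$ and $\cW_k$;
special problems, or methods with further shifts, may do better.
For $\rho/6<|\lambda|<\rho$, Theorem~\ref{thm:ritz} gives upper and lower bounds for the worst-case error of the Ritz values,
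and we have not determined its exact value.

\end{document}
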